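\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}\newcommand{\cT}{\mathcal T}\newcommand{\cZ}{\mathcal Z}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
\newcommand{\bd}{\mathbf d}\newcommand{\be}{\mathbf e}\newcommand{\bh}{\mathbf h}
\newcommand{\E}{\mathbb E}\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tp}[1]{\llbracket #1\rrbracket}

\title{A sharp threshold for hyperspectral super-resolution via triple decomposition with an overestimated rank}
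\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The model of Cui and Chang fuses a hyperspectral and a multispectral image by fitting a triple decomposition with a Tikhonov penalty. Its rank has to be guessed. We study its global minimizers, for noise-free data, when the guess $R$ exceeds the true rank $r$. Let the scene have Gaussian factors, let $r^3$ be negligible compared with its smallest side, and let the sensors retain limiting fractions $a,b,c\in(0,1)$ of its rows, columns and bands. The following holds with probability tending to one. If $\min\{a,b\}+c>1$, the model recovers the scene for every $R\ge r$ as the penalty parameter tends to zero. If $\min\{a,b\}+c<1$, it recovers the scene for $R=r$ but fails for every $R>r$, however the parameter is tuned. We give explicit lower bounds on the error and, for fixed $r$ and $R\ge2r$, the limiting wrong image. In the same setting, one extra weight in the penalty restores recovery for all $R\ge r$.
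\end{abstract}

\section{Introduction}

A hyperspectral image (HSI) records hundreds of narrow bands on a coarse grid, and a multispectral image (MSI) records a few broad bands on a fine grid. Fusion seeks a super-resolution image (SRI) that is fine in both respects. The two images leave most of the SRI undetermined, so the answer depends on the model imposed on it.

Coupled tensor decompositions are a standard choice. Recovery theorems were proved by Kanatsoulis et al.\ \cite{KFSM} for the CP decomposition, by Pr\'evost et al.\ \cite{PUCB} for the Tucker decomposition and by Ding et al.\ \cite{DFHWZ} for a block-term decomposition. These theorems take the rank of the scene as known. He et al.\ \cite{HCYLZ} used a tensor ring and reported that their unregularized model deteriorates when the ranks next to the spectral core are too large. Cui and Chang \cite{CC} combined the triple decomposition of Qi et al.\ \cite{QCBZ} with a Tikhonov penalty, and showed that their L-BFGS method, called TTDSR, converges to a stationary point. They did not relate this point to the true SRI. They also noted that the rank is unknown in practice, and among the ranks $1,\dots,10$ they obtained the best image with rank $1$. One would like to strengthen their result to a recovery theorem in which the penalty removes any superfluous rank.

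Earlier work on such penalties falls into three groups. The first concerns two factors, for which the penalty is the nuclear norm \cite{RFP}. Zhang \cite{Z} showed that the sharp restricted isometry threshold for recovery at global minima then does not depend on the fitted rank. The second group concerns uneven observation patterns. Cai et al.\ \cite{CCZ} observed that the nuclear norm can fail when a whole block of a matrix is missing, and Salakhutdinov and Srebro \cite{SS} introduced weights to correct for nonuniform sampling. The third group concerns CP factors, for which Bazerque et al.\ \cite{BMG} identified the penalty with an $\ell_{2/3}$ penalty on the rank-one terms. For triple factors the induced penalty is nonconvex and does not split into rank-one terms. We know of no earlier recovery or impossibility theorem for the resulting fusion model with an overestimated rank.

In this paper, we determine how far the hoped-for theorem holds. We consider global minimizers and noise-free data. Suppose that the SRI has Gaussian factors of rank $r$ and smallest side $L$, with $r^3=o(L)$. Suppose also that the HSI keeps limiting fractions $a,b\in(0,1)$ of the rows and columns, and that the MSI keeps a limiting fraction $c\in(0,1)$ of the bands. Theorem~\ref{thm:gauss} shows that
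\[
\min\{a,b\}+c=1
\]
is a sharp threshold. Above it, every fitted rank $R\ge r$ succeeds as the penalty parameter tends to zero. Below it, already $R=r+1$ fails, for every value of the parameter. The sensor formats in \cite{CC} lie far below the threshold. For fixed $r$ and $R\ge2r$ we also solve the nonconvex problem asymptotically: with a vanishing parameter it returns the true scene with its three unobserved blocks shrunk by explicit factors. These statements follow from deterministic theorems, in which $a,b,c$ are fractions of the energy of the factors.

Section~\ref{s2} fixes the notation. Section~\ref{s3} presents the model and constructs a wrong image that fits the data with a smaller penalty. Lower bounds are derived in Section~\ref{s4}, and the threshold and the limiting image in Section~\ref{s5}. Section~\ref{s6} evaluates the formulas, and Section~\ref{s7} concludes. Two technical lemmas are proved in the appendices.

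\section{Preliminary}\label{s2}

Vectors, matrices and tensors are written in bold, capital and calligraphic letters. The symbol $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ is the operator norm, and $*$ is the conjugate transpose. A real tensor $\cT$ is identified with its trilinear form, which we extend to complex vectors. Its spectral norm $\|\cT\|_\sigma$ is the maximum of this form over real unit vectors.

A \emph{triple of size $R$} is $\bx=(\cA,\cB,\cC)$, where the three factors consist of $m_1$, $m_2$ and $n_3$ real $R\times R$ slices. If $A_1,\dots,A_{m_1}$ are the slices of $\cA$, we put $\cA(\by)=\sum_s y_sA_s$, and likewise for $\cB$ and $\cC$. The triple represents the tensor $\tp{\bx}\in\mathbb R^{m_1\times m_2\times n_3}$ given by
\[
\tp{\bx}(\by,\by',\by'')=\tr\big(\cA(\by)\cB(\by')\cC(\by'')\big).
\]
This is the triple decomposition of \cite{QCBZ}, and the least possible size is the triple rank. Smaller or rectangular slices may be padded with zeros. Define
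\[
Q(\bx)=\|\cA\|^2+\|\cB\|^2+\|\cC\|^2,\qquad N(\bx)=\|\cA\|\,\|\cB\|\,\|\cC\|.
\]
Then $Q\ge3N^{2/3}$. If $N(\bx)>0$, equality is reached by rescaling the factors, without changing $\tp{\bx}$ or $N(\bx)$.

Complex matrices satisfy
\begin{equation}\label{cs}
|\tr(XYW)|\le\|X\|\,\|YW\|\le\|X\|\,\|Y\|\,\|W\|,
\end{equation}
and hence $\|\tp{\bx}\|\le N(\bx)$. If $\tr(XYW)=1$, expanding the square gives
\begin{equation}\label{near}
\Big\|YW-\frac{X^*}{\|X\|^2}\Big\|^2=\|YW\|^2-\frac1{\|X\|^2}\le\frac{\|X\|^2\|Y\|^2\|W\|^2-1}{\|X\|^2}.
\end{equation}

\begin{lemma}\label{lem:dual}
For every tensor $\cT$ and every triple $\bx$, we have $\langle\cT,\tp{\bx}\rangle\le\|\cT\|_\sigma N(\bx)$.
\end{lemma}
\begin{proof}
In terms of the fibers of the factors, $\tp{\bx}=\sum_{p,q,t}\mathbf a_{pq}\otimes\mathbf b_{qt}\otimes\mathbf c_{tp}$. So the inner product is at most $\|\cT\|_\sigma\sum_{p,q,t}\|\mathbf a_{pq}\|\|\mathbf b_{qt}\|\|\mathbf c_{tp}\|$. Apply \eqref{cs} to the three matrices of fiber norms.
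\end{proof}

\section{The triple decomposition model with an overestimated rank}\label{s3}

\subsection{The observed and the hidden blocks}

Let the SRI be $\cZ=\tp{\bx^\circ}\ne0$, where $\bx^\circ=(\cA,\cB,\cC)$ has size $r$. Given $P_1\in\mathbb R^{n_1\times m_1}$, $P_2\in\mathbb R^{n_2\times m_2}$ and $P_3\in\mathbb R^{m_3\times n_3}$, the noise-free HSI and MSI are $\mathcal Y_h=\cZ\times_1P_1\times_2P_2$ and $\mathcal Y_m=\cZ\times_3P_3$. The model of \cite{CC} minimizes
\begin{equation}\label{model}
f_\mu(\bx)=\|\mathcal Y_h-\tp{\bx}\times_1P_1\times_2P_2\|^2+\|\mathcal Y_m-\tp{\bx}\times_3P_3\|^2+\mu Q(\bx)
\end{equation}
over triples of size $R$, where $\mu>0$. We take $R\ge r$ and write $\bx_\mu$ for a global minimizer. The model \emph{recovers} $\cZ$ if $\tp{\bx_\mu}\to\cZ$ as $\mu\to0$, for every choice of these minimizers.

Let $\Pi_\nu^{(1)}$ be the orthogonal projection onto the row space of $P_\nu$, and let $\Pi_\nu^{(2)}=I-\Pi_\nu^{(1)}$. Every tensor is the orthogonal sum of eight blocks
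\[
\cT^{ijk}=\cT\times_1\Pi_1^{(i)}\times_2\Pi_2^{(j)}\times_3\Pi_3^{(k)},\qquad i,j,k\in\{1,2\}.
\]
Two tensors have the same HSI and MSI exactly when their blocks agree on
\[
\Omega=\{111,\,211,\,121,\,221,\,112\}.
\]
The blocks $212$, $122$ and $222$ are hidden.

Each factor splits into two blocks as well: $\cA^{(i)}(\by)=\cA(\Pi_1^{(i)}\by)$, and similarly $\cB^{(j)}$ and $\cC^{(k)}$. The \emph{energy fractions} of the triple are
\[
a_i=\frac{\|\cA^{(i)}\|^2}{\|\cA\|^2},\qquad b_j=\frac{\|\cB^{(j)}\|^2}{\|\cB\|^2},\qquad c_k=\frac{\|\cC^{(k)}\|^2}{\|\cC\|^2}.
\]
We abbreviate $a=a_1$, $b=b_1$, $c=c_1$, assume that these numbers lie in $(0,1)$ for $\bx^\circ$, and put
\[
\rho=\min\{a,b\},\qquad\tau=\rho+c-1.
\]

A triple $\bx$ is an \emph{interpolant} if $\tp{\bx}^\omega=\cZ^\omega$ for all $\omega\in\Omega$. It is \emph{minimal} if it minimizes $Q$ among the interpolants of its size.

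\begin{lemma}\label{lem:path}
We have $Q(\bx_\mu)\le Q(\bx)$ for every $\mu>0$ and every interpolant $\bx$ of size $R$. Every accumulation point of $\bx_\mu$ as $\mu\to0$ is a minimal interpolant. In particular, the model recovers $\cZ$ if all minimal interpolants of size $R$ represent $\cZ$.
\end{lemma}
\begin{proof}
We have $f_\mu(\bx_\mu)\le f_\mu(\bx)=\mu Q(\bx)$. This bounds $Q(\bx_\mu)$ by $Q(\bx)$, and it bounds the two misfit terms by $\mu Q(\bx)$, which tends to zero.
\end{proof}

\subsection{A wrong image with a smaller penalty}

For $\xi,\zeta\in(0,1]$, define
\begin{align*}
\cZ_{\xi,\zeta}&=\sum_{\omega\in\Omega}\cZ^\omega+\xi\cZ^{212}+\zeta\cZ^{122}+\xi\zeta\cZ^{222},\\
F(\xi,\zeta)&=(a_1+a_2\xi)(b_1+b_2\zeta)\Big(\frac{c_1}{\xi\zeta}+c_2\Big).
\end{align*}

\begin{lemma}\label{lem:F}
The function $F$ has a unique minimizer $(\xi_*,\zeta_*)$ on $(0,1]^2$. It equals $(1,1)$ if and only if $\tau\ge0$. Otherwise the minimum value $F_*$ is less than $1$. If $a=b$ and $\tau<0$, then
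\[
\xi_*=\zeta_*=\Big(\frac{a_1c_1}{a_2c_2}\Big)^{1/3},\qquad F_*^{1/3}=(a_1^2c_2)^{1/3}+(a_2^2c_1)^{1/3}.
\]
\end{lemma}
\begin{proof}
The function $\log F$ is strictly convex in $(\log\xi,\log\zeta)$, and $F\ge a_1b_1c_1/(\xi\zeta)$. This gives existence and uniqueness. At $\xi=\zeta=1$ we have $F=1$, and the partial derivatives of $\log F$ are $a_2-c_1$ and $b_2-c_1$. This corner is optimal exactly when both are nonpositive, that is, when $\tau\ge0$. If $a=b$, uniqueness gives $\xi_*=\zeta_*$, and stationarity reads $a_2c_2\xi_*^3=a_1c_1$. Substitution gives $F_*$.
\end{proof}

For $\tau<0$ and $R>r$, set
\begin{equation}\label{kappa}
\kappa_R=\begin{cases}1-\dfrac{R-r}{r}\Big(1-\sqrt{\rho(1-c)}-\sqrt{(1-\rho)c}\Big),&r<R<2r,\\[2mm]\sqrt{F_*},&R\ge2r.\end{cases}
\end{equation}
Then $\kappa_R<1$, by the Cauchy--Schwarz inequality in the first case and by Lemma~\ref{lem:F} in the second.

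\begin{lemma}\label{lem:cheap}
For all $\xi,\zeta\in(0,1]$ there is an interpolant $\hat\bx$ of size $2r$ with $\tp{\hat\bx}=\cZ_{\xi,\zeta}$ and $N(\hat\bx)=\sqrt{F(\xi,\zeta)}\,N(\bx^\circ)$. If $\tau<0$, then for every $R>r$ there is an interpolant $\hat\bx$ of size $R$ with $N(\hat\bx)\le\kappa_RN(\bx^\circ)$.
\end{lemma}
\begin{proof}
Take the column vectors
\[
\bd_1=\be_2=(\sqrt\xi,\sqrt{1-\xi})^\top,\qquad\bd_2=(\sqrt\xi,0)^\top,\qquad\be_1=(1/\sqrt\xi,0)^\top.
\]
We have $\be_k^\top\bd_i=1$, except that $\be_2^\top\bd_2=\xi$. Define $\bd_j'$ and $\be_k'$ in the same way from $\zeta$, and let
\[
\hat\cA(\by)=\sum_i\bd_i\otimes\cA^{(i)}(\by),\quad
\hat\cB(\by')=\sum_j{\bd_j'}^{\!\top}\otimes\cB^{(j)}(\by'),\quad
\hat\cC(\by'')=\sum_k(\be_k'\be_k^\top)\otimes\cC^{(k)}(\by''),
\]
where $\otimes$ is the Kronecker product. The slices have shapes $2r\times r$, $r\times2r$ and $2r\times2r$. Block $ijk$ of the represented tensor is $(\be_k^\top\bd_i)({\be_k'}^{\!\top}\bd_j')\cZ^{ijk}$, so this tensor is $\cZ_{\xi,\zeta}$. The squared norms of $\cA,\cB,\cC$ are multiplied by the three factors of $F$. This proves the first claim, and the second for $R\ge2r$.

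Now let $r<R<2r$. Since $\tr(XYW)=\tr(Y^\top X^\top W^\top)$, the two spatial modes play symmetric roles, and we may assume $\rho=a$. Rescale so that $\|\cA\|=\|\cC\|=1$, and take
\[
\xi=\sqrt{a_1c_1/(a_2c_2)}<1,\qquad s=(c_2/a_1)^{1/4}.
\]
To \emph{split} an index $p\in\{1,\dots,r\}$, replace row $p$ of each slice of $\cA^{(i)}$ by the two rows $s\bd_i\cdot(\text{row})$. Also replace column $p$ of each slice of $\cC^{(k)}$ by the two columns $s^{-1}(\text{column})\cdot\be_k^\top$. This affects only the blocks with $i=k=2$, which are hidden. Splitting all $r$ indices changes $\|\cA\|^2+\|\cC\|^2$ from $2$ to
\[
s^2(a_1+a_2\xi)+s^{-2}(c_1/\xi+c_2)=2\big(\sqrt{a_1c_2}+\sqrt{a_2c_1}\big).
\]
The change is a sum of separate contributions of the indices. Splitting only the best $R-r$ of them therefore gives $\|\hat\cA\|^2+\|\hat\cC\|^2\le2\kappa_R$. Hence $\|\hat\cA\|\|\hat\cC\|\le\kappa_R$, while $\cB$ is unchanged.
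\end{proof}

\section{Lower bounds for the model}\label{s4}

\subsection{Global minimizers}

The first bound needs no randomness and does not depend on $\mu$. Put
\[
\Gamma=\|\cZ\|_\sigma N(\bx^\circ)/\|\cZ\|^2.
\]
We have $\Gamma=1$ when $r=1$, and we shall see that $\Gamma$ is close to $1$ for large Gaussian scenes.

\begin{theorem}\label{thm:lower}
Suppose that $\tau<0$. For every $R>r$, every $\mu>0$ and every global minimizer of \eqref{model},
\[
\|\tp{\bx_\mu}-\cZ\|\ge(1-\kappa_R\Gamma)\|\cZ\|.
\]
\end{theorem}
\begin{proof}
After rescaling, the interpolant of Lemma~\ref{lem:cheap} has $Q\le3(\kappa_RN(\bx^\circ))^{2/3}$. Lemma~\ref{lem:path} and $Q\ge3N^{2/3}$ give $N(\bx_\mu)\le\kappa_RN(\bx^\circ)$. By Lemma~\ref{lem:dual},
\[
\|\cZ\|\,\|\cZ-\tp{\bx_\mu}\|\ge\langle\cZ,\cZ-\tp{\bx_\mu}\rangle\ge(1-\kappa_R\Gamma)\|\cZ\|^2.\qedhere
\]
\end{proof}

\subsection{Stationary points}

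TTDSR need not find a global minimizer, so we also give a local obstruction, valid for noisy data. It says that below the threshold the penalty cannot switch off surplus rank at a nonzero local minimizer. Perturbing along an unused column is a standard device in low rank factorization \cite{BM}.

\begin{theorem}\label{thm:local}
Let $\mathcal Y_h,\mathcal Y_m$ be arbitrary and let $\mu>0$. Let $\bx\ne0$ be a stationary point of \eqref{model} whose own energy fractions satisfy $\min\{a,b\}+c<1$. If $\bx$ is a triple of size less than $R$ padded with zeros, then the Hessian of $f_\mu$ at $\bx$ has a negative eigenvalue.
\end{theorem}
\begin{proof}
In this proof $\cA,\cB,\cC$ are the factors of $\bx$. By symmetry, assume $a+c<1$. Differentiating along the rescalings that preserve $\tp{\bx}$ gives $\|\cA\|=\|\cB\|=\|\cC\|>0$.

Fix $\cB$, and define matrices by $U_{(s,q),p}=(A_s)_{pq}$ and $V_{(s,t),p}=(C_s)_{tp}$. Then
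\[
f_\mu=\ell(UV^\top)+\mu(\|U\|^2+\|V\|^2)+\text{constant},
\]
where $\ell$ is quadratic. Let the projections act on the index $s$. The function $\ell(W)$ does not depend on $\Pi_1^{(2)}W\Pi_3^{(2)}$, because this part contributes only to hidden blocks. By stationarity, $G=-\nabla\ell(UV^\top)/(2\mu)$ therefore satisfies
\[
U=GV,\qquad V=G^\top U,\qquad\Pi_1^{(2)}G\Pi_3^{(2)}=0.
\]
The padding supplies a unit vector $\bh$ with $U\bh=0$ and $V\bh=0$. Along the line $(U+\epsilon\by\bh^\top,V+\epsilon\bz\bh^\top)$, the objective changes by
\[
\mu\epsilon^2\big(\|\by\|^2+\|\bz\|^2-2\by^\top G\bz\big)+O(\epsilon^4).
\]
A positive semidefinite Hessian would thus force $\|G\|_2\le1$. Since $\Pi_1^{(2)}U=\Pi_1^{(2)}G\Pi_3^{(1)}V$, we would get $\|\cA^{(2)}\|\le\|\cC^{(1)}\|$. This means $1-a\le c$, a contradiction.
\end{proof}

\section{Threshold analysis}\label{s5}

We now show that the construction of Section~\ref{s3} is the only obstruction for nearly isotropic factors. The idea is to test an arbitrary interpolant on rank-one matrices, where \eqref{cs} applies whatever $R$ is, and then to average.

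Let $\bu,\bv,\bw$ be unit vectors in $\mathbb C^r$. The symbol $\E$ denotes the average over independent uniform choices of them, and $\E_\bw$ the average over $\bw$ alone. For a factor or block $\cD$ with $r\times r$ slices $D_s$, define the unfolding $S_\cD$ by $(S_\cD X)_s=\tr(D_s^\top X)$. Thus $\cD(\by)=S_\cD^\top\by$ and $\E\|S_\cD(\bu\bv^*)\|^2=\|\cD\|^2/r^2$. We call $\bx^\circ$ \emph{$\delta$-isotropic} if each of its six blocks $\cD$ satisfies
\[
\left|\frac{r^2\|S_\cD(\bu\bv^*)\|^2}{\|\cD\|^2}-1\right|\le\delta\qquad\text{for all }\bu,\bv.
\]
We call it \emph{balanced} if
\begin{equation}\label{bal}
\sum_sA_sA_s^\top=\sum_sC_s^\top C_s,\quad\sum_sB_sB_s^\top=\sum_sA_s^\top A_s,\quad\sum_sC_sC_s^\top=\sum_sB_s^\top B_s.
\end{equation}
These are the conditions of the minimal canonical form of a tensor network \cite{AMN}. When $r=1$, the triple $\bx^\circ$ is always $0$-isotropic, and it is balanced after rescaling.

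Let $\mathcal F$ be the space of real-valued linear combinations of the monomials $\bar u_pu_{p'}\bar v_qv_{q'}\bar w_tw_{t'}$. The coefficients are unique, by homogeneity. Since the vectors have unit length, $\mathcal F$ contains the constants and is closed under partial averaging. Let $\langle g,h\rangle$ be $r^{-3}$ times the Hermitian inner product of the coefficient arrays. Comparing coefficients gives two facts.
\begin{itemize}
\item[(F1)] If $g$ does not depend on $\bw$, then $\langle g,h\rangle=\langle g,\E_\bw h\rangle$. The same holds for $\bu$ and $\bv$, and $\langle1,h\rangle=\E h$.
\item[(F2)] If $g=\|S(\bu\bv^*)\|^2$ and $h=\|\Phi(\bu\bv^*)\|^2$ with $S,\Phi$ linear, then $\tr(S^*S\,\Phi^*\Phi)=r^2\langle g,h\rangle$.
\end{itemize}

The next lemma is a dual form of the known fact that operators close to the identity are separable \cite{GB,AS}. We include a proof of the version that we need.

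\begin{lemma}\label{lem:pos}
Let $e,h\in\mathcal F$. Suppose that $e$ depends on at most two of the three vectors, $|e|\le\delta$ and $h\ge0$. Then $|\langle e,h\rangle|\le3r\delta\,\E h$.
\end{lemma}
\begin{proof}
By (F1) we may assume that neither function depends on $\bw$. Write $e=\bv^*K_\bu\bv$ and $h=\bv^*H_\bu\bv$ with Hermitian matrices. Then $\|K_\bu\|_2\le\delta$, $H_\bu\succeq0$ and $\E\tr H_\bu=r\E h$. The fourth moment formula
\[
\E[(\bu^*X\bu)(\bu^*Y\bu)]=\frac{\tr(XY)+\tr X\tr Y}{r(r+1)},
\]
applied to the entries of $K_\bu$ and $H_\bu$, yields
\[
\langle e,h\rangle=(1+1/r)\,\E\tr(K_\bu H_\bu)-\tr(\E K_\bu\;\E H_\bu).
\]
Hence $|\langle e,h\rangle|\le(2r+1)\delta\,\E h$.
\end{proof}

We next express an interpolant in the coordinates of the true factors. Let $\bx^\circ$ be $\delta$-isotropic with $3r\delta<1$. The interpolation problem is homogeneous, so we normalize $\|\cA\|=\|\cB\|=\|\cC\|=r$. Write
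\[
S_i=S_{\cA^{(i)}},\qquad G_i=S_i^\top S_i,\qquad g_{A,i}=\|S_i(\bu\bv^*)\|^2.
\]
Then $|g_{A,i}-a_i|\le\delta a_i$. Apply Lemma~\ref{lem:pos} and (F2) with $h=|\tr(X^*\bu\bv^*)|^2$, for arbitrary $X$. This gives
\begin{equation}\label{gram}
(1-3r\delta)a_iI\preceq G_i\preceq(1+3r\delta)a_iI.
\end{equation}
The same holds for the other two factors. In particular, the unfoldings of $\cZ$ have rank $r^2$, and its triple rank is exactly $r$.

Given an interpolant $\hat\bx=(\hat\cA,\hat\cB,\hat\cC)$ of any size $R$, define
\[
\Phi_i(X)=\hat\cA(S_iG_i^{-1}X)\in\mathbb C^{R\times R},\qquad\phi_i=\|\Phi_i(\bu\bv^*)\|^2.
\]
Define $\Psi_j,\psi_j,g_{B,j}$ in the same way from the second factors, with $\bv\bw^*$ in place of $\bu\bv^*$. Define $\Theta_k,\theta_k,g_{C,k}$ from the third factors, with $\bw\bu^*$. The vector $S_iG_i^{-1}X$ lies in the range of $\Pi_1^{(i)}$, and $\cA$ maps it to $X$. So interpolation implies
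\begin{equation}\label{pull}
T_{ijk}(X,Y,W):=\tr\big(\Phi_i(X)\Psi_j(Y)\Theta_k(W)\big)=\tr(XYW)\qquad\text{for }ijk\in\Omega.
\end{equation}

The matrix $S_iG_i^{-1}S_i^\top$ is the orthogonal projection onto the range of $S_i$. Hence
\begin{equation}\label{split}
\hat\cA^{(i)}=\Phi_i\circ\cA^{(i)}+\hat\cA^{(i)}_\perp
\end{equation}
is an orthogonal decomposition, whose first term has squared norm $\tr(G_i\Phi_i^*\Phi_i)$. Let $Q_\perp$ be the sum of the squared norms of the six remainders. By (F2),
\begin{equation}\label{cost}
Q(\hat\bx)=r^2\Big(\sum_i\langle g_{A,i},\phi_i\rangle+\sum_j\langle g_{B,j},\psi_j\rangle+\sum_k\langle g_{C,k},\theta_k\rangle\Big)+Q_\perp.
\end{equation}

\begin{theorem}\label{thm:threshold}
Let $\bx^\circ$ be balanced and $\delta$-isotropic, with $18r\delta\le1$.
\begin{itemize}
\item[(i)] If $R=r$, the model recovers $\cZ$.
\item[(ii)] If $\tau>0$ and $27r\delta<\eta^2$, where $\eta=\min\{\tau,a_2,b_2,c_2\}$, the model recovers $\cZ$ for every $R\ge r$.
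\item[(iii)] If $\tau<0$, then for every $R>r$ the error $\|\tp{\bx_\mu}-\cZ\|$ is bounded away from zero over all $\mu>0$ and all global minimizers.
\end{itemize}
In cases (i) and (ii), every minimal interpolant represents $\cZ$.
\end{theorem}
\begin{proof}
(i) By \eqref{pull} for the block $111$, the maps $\Phi_1,\Psi_1,\Theta_1$ are injective. As $R=r$, they are bijective. The blocks $111$ and $211$ are observed, so
\[
\tr\Big(\big[\hat\cA(\by)-\Phi_1(\cA(\by))\big]\Psi_1(Y)\Theta_1(W)\Big)=0\qquad\text{for all }\by,Y,W.
\]
Thus $\hat\cA=\Phi_1\circ\cA$. The blocks $121$ and $112$ give $\hat\cB=\Psi_1\circ\cB$ and $\hat\cC=\Theta_1\circ\cC$ in the same way. Now \eqref{pull} shows that $\tp{\hat\bx}=\cZ$, and Lemma~\ref{lem:path} applies.

(ii) For $ijk\in\Omega$, evaluate \eqref{pull} at $(\bu\bv^*,\bv\bw^*,\bw\bu^*)$. Its right side is $1$, so \eqref{cs} gives $\phi_i\psi_j\theta_k\ge1$. By the inequality of arithmetic and geometric means,
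\[
D_{ijk}:=\phi_i+\psi_j+\theta_k-3\ge0.
\]
We rewrite \eqref{cost} in terms of these functions. Put $g_A=g_{A,1}+g_{A,2}$, and define $g_B,g_C$ likewise. Each has mean $1$ and is within $\delta$ of $1$. The conditions \eqref{bal} say that
\[
\E_\bv g_A=\E_\bw g_C,\qquad\E_\bw g_B=\E_\bu g_A,\qquad\E_\bu g_C=\E_\bv g_B.
\]
Consequently the function
\[
g=1+g_A+g_B+g_C-\E_\bv g_A-\E_\bw g_B-\E_\bu g_C
\]
satisfies $\E_\bw g=g_A$, $\E_\bu g=g_B$ and $\E_\bv g=g_C$. Moreover, $g-1$ is a sum of six functions, each bounded by $\delta$ and depending on at most two vectors. By (F1) and Lemma~\ref{lem:pos},
\begin{equation}\label{one}
\langle g_A,\phi_1-1\rangle+\langle g_B,\psi_1-1\rangle+\langle g_C,\theta_1-1\rangle=\langle g,D_{111}\rangle\ge(1-18r\delta)\,\E D_{111}.
\end{equation}
Let $\Delta=(Q(\hat\bx)-Q(\bx^\circ)-Q_\perp)/r^2$. Since $Q(\bx^\circ)=3r^2$, equation \eqref{cost} becomes
\[
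\Delta=\langle g,D_{111}\rangle+\langle g_{A,2},D_{211}-D_{111}\rangle+\langle g_{B,2},D_{121}-D_{111}\rangle+\langle g_{C,2},D_{112}-D_{111}\rangle.
\]
Write $d_\omega=\E D_\omega$. From \eqref{one} and Lemma~\ref{lem:pos} we obtain
\[
\Delta\ge(c_1-a_2-b_2)d_{111}+a_2d_{211}+b_2d_{121}+c_2d_{112}-27r\delta\sum_{\omega\in\Omega}d_\omega.
\]
We have $d_{111}+d_{221}-d_{211}-d_{121}=0$. After adding $a_2b_2/c_1$ times this expression, the first four terms become $\sum_{\omega\in\Omega}\pi_\omega d_\omega$, where $\pi_{112}=c_2$ and
\[
\begin{pmatrix}\pi_{111}&\pi_{121}\\\pi_{211}&\pi_{221}\end{pmatrix}
=\frac1{c_1}\begin{pmatrix}c_1-a_2\\a_2\end{pmatrix}\begin{pmatrix}c_1-b_2&b_2\end{pmatrix}.
\]
Both $c_1-a_2$ and $c_1-b_2$ are at least $\tau$, so every $\pi_\omega$ is at least $\eta^2$. Therefore
\[
Q(\hat\bx)-Q(\bx^\circ)\ge Q_\perp+r^2(\eta^2-27r\delta)\sum_{\omega\in\Omega}d_\omega.
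\]

If $\hat\bx$ is minimal, the left side is at most zero. Then $Q_\perp=0$ and all $D_\omega$ vanish identically, which forces $\phi_i=\psi_j=\theta_k=1$ for all $i,j,k$. Apply \eqref{near} to the blocks $111$ and $211$:
\[
\Phi_1(\bu\bv^*)^*=\Psi_1(\bv\bw^*)\Theta_1(\bw\bu^*)=\Phi_2(\bu\bv^*)^*.
\]
Thus $\Phi_1=\Phi_2$. The blocks $121$ and $112$ give $\Psi_1=\Psi_2$ and $\Theta_1=\Theta_2$. By \eqref{split}, we have $\hat\cA=\Phi_1\circ\cA$, $\hat\cB=\Psi_1\circ\cB$ and $\hat\cC=\Theta_1\circ\cC$. We conclude as in (i).

(iii) Suppose that $\tp{\hat\bx}=\cZ$. Define $\Phi,\Psi,\Theta$ from the whole factors $\cA,\cB,\cC$ instead of their blocks. Then \eqref{pull} holds for these three maps, and the derivations of \eqref{cost} and \eqref{one} give
\[
Q(\hat\bx)-Q(\bx^\circ)\ge r^2(1-18r\delta)\,\E(\phi+\psi+\theta-3)\ge0.
\]
So no triple with $Q<Q(\bx^\circ)$ represents $\cZ$. A balanced triple has $Q=3N^{2/3}$. By Lemmas~\ref{lem:path} and~\ref{lem:cheap}, every $\bx_\mu$ therefore lies in the compact set $\{Q\le\kappa_R^{2/3}Q(\bx^\circ)\}$. The image of this set under $\tp{\cdot}$ is compact and does not contain $\cZ$.
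\end{proof}

To identify the image that the model returns below the threshold, we solve the problem obtained by fixing $\bu,\bv,\bw$.

\begin{lemma}\label{lem:point}
Fix $a,b,c\in(0,1)$. Let $X_i,Y_j,W_k$ be complex square matrices of a common order, with $\tr(X_iY_jW_k)=1$ for $ijk\in\Omega$. Then
\[
J:=\sum_ia_i\|X_i\|^2+\sum_jb_j\|Y_j\|^2+\sum_kc_k\|W_k\|^2\ge3F_*^{1/3}.
\]
Along any sequence of such families, of arbitrary orders, with $J\to3F_*^{1/3}$, the traces for $ijk=212,122,222$ tend to $\xi_*,\zeta_*,\xi_*\zeta_*$ respectively.
\end{lemma}
\begin{proof}
Let $\alpha_i,\beta_j,\gamma_k$ be the squared norms. By \eqref{cs}, they satisfy $\alpha_i\beta_j\gamma_k\ge1$ on $\Omega$. Minimize $J$ over all nonnegative numbers with these constraints. The sublevel sets are compact, so a minimizer exists. At a minimizer $\alpha_2\le\alpha_1$, since otherwise $\alpha_2$ could be lowered to $\alpha_1$. Likewise $\beta_2\le\beta_1$. It follows that
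\begin{equation}\label{tight}
\alpha_2\beta_2\gamma_1=\alpha_1\beta_1\gamma_2=1.
\end{equation}
The product of the three sums in $J$ is then $F(\alpha_2/\alpha_1,\beta_2/\beta_1)$, and the sums can be made equal by rescaling. Thus the minimum is $3F_*^{1/3}$, and every minimizer has $\alpha_2/\alpha_1=\xi_*$ and $\beta_2/\beta_1=\zeta_*$.

For the second claim, it suffices to consider subsequences along which the squared norms converge to a minimizer. By \eqref{tight} and \eqref{near}, up to errors of norm $o(1)$,
\begin{align*}
Y_1W_2&=X_1^*/\alpha_1,&W_2X_1&=Y_1^*/\beta_1,&X_1Y_1&=W_2^*/\gamma_2,\\
Y_2W_1&=X_2^*/\alpha_2,&W_1X_2&=Y_2^*/\beta_2,&X_2Y_2&=W_1^*/\gamma_1.
\end{align*}
The observed traces $121$, $211$ and $111$ therefore give
\[
\tr(X_1X_2^*)=\alpha_2+o(1),\qquad\tr(Y_1Y_2^*)=\beta_2+o(1),\qquad\tr(W_2^*W_1)=\gamma_2+o(1).
\]
Up to $o(1)$, the hidden traces are $\tr(X_2X_1^*)/\alpha_1$, $\tr(Y_2Y_1^*)/\beta_1$ and $\tr(W_1^*W_2)/\gamma_1$. Taking complex conjugates, we find the limits $\xi_*$, $\zeta_*$ and $\lim\gamma_2/\gamma_1=\xi_*\zeta_*$.
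\end{proof}

\begin{theorem}\label{thm:limit}
Fix $r$. Consider a sequence of problems in which $\bx^\circ$ is $\delta$-isotropic with $\delta\to0$, and its energy fractions tend to $a,b,c\in(0,1)$. Compute $\xi_*,\zeta_*$ from these limits. For any sizes $R\ge2r$ and any minimal interpolants $\hat\bx$,
\[
\|\tp{\hat\bx}-\cZ_{\xi_*,\zeta_*}\|/\|\cZ\|\to0,
\]
and
\begin{equation}\label{err}
\frac{\|\tp{\hat\bx}-\cZ\|^2}{\|\cZ\|^2}\to c_2\Big[a_2b_1(1-\xi_*)^2+a_1b_2(1-\zeta_*)^2+a_2b_2(1-\xi_*\zeta_*)^2\Big].
\end{equation}
\end{theorem}
\begin{proof}
Normalize the factors as before. Let $J$ be the quantity in Lemma~\ref{lem:point} for the matrices $\Phi_i(\bu\bv^*)$, $\Psi_j(\bv\bw^*)$, $\Theta_k(\bw\bu^*)$ and the limiting fractions. Lemma~\ref{lem:cheap}, equation \eqref{cost} and Lemma~\ref{lem:pos} give
\[
r^2\big(3F_*^{1/3}+o(1)\big)\ge Q(\hat\bx)\ge(1-o(1))\,r^2\,\E J+Q_\perp.
\]
Since $J\ge3F_*^{1/3}$ pointwise, $Q_\perp\to0$ and $J\to3F_*^{1/3}$ in mean. By Lemma~\ref{lem:point}, the function $T_{212}(\bu\bv^*,\bv\bw^*,\bw\bu^*)$ tends to $\xi_*$ in measure.

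The numbers $\|\Phi_i\|^2=r^2\E\phi_i$ are bounded, and so are $\|\Psi_j\|$ and $\|\Theta_k\|$. Thus the forms $T_{212}$ lie in a bounded subset of a fixed finite-dimensional space. A trilinear form is determined by its values at $(\bu\bv^*,\bv\bw^*,\bw\bu^*)$, because its $r^6$ coefficients multiply distinct monomials. Hence $T_{212}\to\xi_*\tr(XYW)$. In the same way, $T_{122}\to\zeta_*\tr(XYW)$ and $T_{222}\to\xi_*\zeta_*\tr(XYW)$.

By \eqref{split} and $\|\tp{\cdot}\|\le N$, block $ijk$ of $\tp{\hat\bx}$ differs by $o(1)$ from the composition of $T_{ijk}$ with $\cA^{(i)},\cB^{(j)},\cC^{(k)}$. Finally, \eqref{gram} shows that these three maps are bounded and that $\|\cZ^{ijk}\|^2\to a_ib_jc_kr^3$. Both claims follow.
\end{proof}

For $r=1$ the theorem applies to a constant sequence. So for every rank-one scene with fractions in $(0,1)$ and every $R\ge2$, we have $\tp{\bx_\mu}\to\cZ_{\xi_*,\zeta_*}$ as $\mu\to0$. Such a scene is recovered if and only if $\tau\ge0$.

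We turn to random scenes. By the \emph{Gaussian setting} we mean a sequence of problems with the following properties. The entries of $\bx^\circ$ are independent standard normal variables, the matrices $P_\nu$ are deterministic with full row rank, and
\[
L=\min\{m_1,m_2,n_3\}\to\infty,\qquad\Big(\frac{n_1}{m_1},\frac{n_2}{m_2},\frac{m_3}{n_3}\Big)\to(a,b,c)\in(0,1)^3.
\]
In this setting $\rho,\tau,\kappa_R,\xi_*,\zeta_*$ are computed from the limits. The symbols $O_P$ and $o_P$ denote bounds in probability. The following two lemmas are proved in Appendices~\ref{appA} and~\ref{appB}.

\begin{lemma}\label{lem:gauss}
In the Gaussian setting with $r=o(L)$, the triple $\bx^\circ$ is $O_P(\sqrt{r/L})$-isotropic, and its energy fractions tend to $a,b,c$ in probability. If $r^{5/3}=o(L)$, then $\Gamma=1+o_P(1)$.
\end{lemma}

\begin{lemma}\label{lem:balance}
Let $\bx^\circ$ be $\delta$-isotropic with $\delta<1$, and put $\chi=(1+\delta)/(1-\delta)$. Then $\cZ$ is represented by a balanced $(\chi^3-1)$-isotropic triple of size $r$. Its ratios $a_1/a_2$, $b_1/b_2$, $c_1/c_2$ are within a factor $\chi$ of those of $\bx^\circ$.
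\end{lemma}

\begin{theorem}\label{thm:gauss}
Consider the Gaussian setting with noise-free data.
\begin{itemize}
\item[(i)] Let $r^3=o(L)$. The following holds with probability tending to one. If $\min\{a,b\}+c>1$, the model recovers $\cZ$ for all $R\ge r$. If $\min\{a,b\}+c<1$, it recovers $\cZ$ for $R=r$, while for each $R>r$ the error of its global minimizers is bounded away from zero over all $\mu>0$.
\item[(ii)] Let $r^{5/3}=o(L)$ and $\min\{a,b\}+c<1$. Uniformly over $R>r$, $\mu>0$ and global minimizers,
\[
\|\tp{\bx_\mu}-\cZ\|/\|\cZ\|\ge1-\kappa_R-o_P(1).
\]
\item[(iii)] Let $r$ be fixed. Both limits of Theorem~\ref{thm:limit} hold in probability, uniformly over $R\ge2r$ and over the accumulation points $\hat\bx$ of $\bx_\mu$ as $\mu\to0$.
\end{itemize}
\end{theorem}
\begin{proof}
If $r^3=o(L)$, Lemmas~\ref{lem:gauss} and~\ref{lem:balance} give a balanced $\delta$-isotropic representation of $\cZ$ with $r\delta=o_P(1)$, whose fractions tend to $a,b,c$. So Theorem~\ref{thm:threshold} proves (i). Part (ii) follows from Theorem~\ref{thm:lower} and Lemma~\ref{lem:gauss}, because \eqref{kappa} is continuous in the fractions, uniformly in $r$ and $R$. Part (iii) follows from Lemmas~\ref{lem:path} and~\ref{lem:gauss} and Theorem~\ref{thm:limit}.
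\end{proof}

The threshold also indicates a repair, in the spirit of the weighted trace norm \cite{SS}. It uses only the sensors.

\begin{corollary}\label{cor:weight}
Consider the Gaussian setting with noise-free data and $r^3=o(L)$. In the penalty, replace $\|\cC\|^2$ by $\|\cC^{(1)}\|^2+\lambda\|\cC^{(2)}\|^2$, where $\lambda$ is fixed and
\[
0<\lambda<\lambda_*:=\frac{\rho c}{(1-\rho)(1-c)}.
\]
With probability tending to one, the weighted model recovers $\cZ$ for all $R\ge r$.
\end{corollary}
\begin{proof}
Multiply the second block of the third factor by $\sqrt\lambda$, both in $\bx^\circ$ and in the unknown triple. This is a bijection between the interpolants of the old scene and those of the new one. It turns the weighted penalty into $Q$ and preserves isotropy. It replaces $c$ by $c/(c+\lambda(1-c))$, so the new value of $\tau$ is positive exactly when $\lambda<\lambda_*$. By Lemmas~\ref{lem:gauss} and~\ref{lem:balance} and Theorem~\ref{thm:threshold}(ii), all interpolants of least weighted penalty represent $\cZ$. The proof of Lemma~\ref{lem:path} applies unchanged to this penalty.
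\end{proof}

\section{Numerical illustration}\label{s6}

The numbers in this section come from the formulas above and involve no simulation. For a small example, let $\cZ=\bz\otimes\bz\otimes\bz$ with $\bz=(1,\sqrt8)^\top$, and let $P_1=P_2=P_3=(1,0)$. Then $a=b=c=1/9$, $\xi_*=\zeta_*=1/4$ and $F_*^{1/3}=2/3$. The true factors have penalty $27$. For every $R\ge2$, the minimal interpolants have penalty $18$, and they multiply the three hidden entries by $1/4$, $1/4$ and $1/16$.

Table~\ref{tab} uses the sampling ratios of the three experiments in \cite{CC}. As there, R-SNR is $-20\log_{10}$ of the relative error. The values are large-size limits for Gaussian scenes of fixed rank. They hold without a large-size limit for rank-one scenes with the listed energy fractions.

\begin{table}[h]\centering
\begin{tabular}{lcccccc}
\toprule
&&&&\multicolumn{2}{c}{R-SNR (dB)}&\\
Sensor format&$a=b$&$c$&$\xi_*$&ceiling, all $\mu$&limit, $\mu\to0$&$\lambda_*$\\
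\midrule
Indian Pines, $d=4$&$1/4$&$0.03$&$0.218$&$6.4$&$1.4$&$0.0103$\\
Indian Pines, $d=6$&$1/6$&$0.03$&$0.184$&$5.0$&$0.9$&$0.0062$\\
Salinas-A, $d=4$&$1/4$&$0.02$&$0.189$&$5.8$&$1.2$&$0.0068$\\
\bottomrule
\end{tabular}
\caption{Rounded values from Theorem~\ref{thm:gauss} and Corollary~\ref{cor:weight}, for $R\ge2r$. Here $d$ is the downsampling ratio.}\label{tab}
\end{table}

With $R=r$ the same scenes are recovered exactly, so the loss is caused by the surplus rank together with the unweighted penalty. The table does not predict the accuracy on the two real datasets. Natural images are smooth, and their energy fractions can be much larger than the sampling ratios.

\section{Conclusion}\label{s7}

For noise-free Gaussian scenes with $r^3=o(L)$, global minimization of the triple decomposition model tolerates any overestimate of the rank when $\min\{a,b\}+c>1$, and none when $\min\{a,b\}+c<1$. In the second case, neither solving the model exactly nor tuning its parameter gives recovery, but one weight on the spectral factor does. We do not claim that the condition $r^3=o(L)$ is necessary. Exact recovery on the boundary for $r\ge2$, and the limiting image for $r<R<2r$, remain open.

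\appendix
\section{Gaussian estimates for Lemma~\ref{lem:gauss}}\label{appA}

We use two standard inequalities of Gordon and Chevet \cite{G,V}. Let $S$ be a standard Gaussian matrix with $n$ rows. For a set $M$, let $\mathrm w(M)$ be the expected supremum over $M$ of a standard Gaussian linear functional. If $M$ lies in the unit sphere, then with probability at least $1-2e^{-t^2/2}$,
\begin{equation}\label{gordon}
\sup_{X\in M}\big|\|SX\|-\sqrt n\big|\le\mathrm w(M)+1+t.
\end{equation}
If $M$ lies in the unit ball, then with probability at least $1-e^{-t^2/2}$,
\begin{equation}\label{chevet}
\sup_{X\in M}\|SX\|\le\sqrt n+\mathrm w(M)+t.
\end{equation}
We also use that an $r\times r$ standard Gaussian matrix has expected operator norm at most $2\sqrt r$.

By rotation invariance, the unfolding of each block $\cD$ is isometric to a standard Gaussian matrix $S$ with $n$ rows. Here $n$ is the rank of the corresponding projection, so it is at least a constant multiple of $L$. The real and imaginary parts $X',X''$ of $\bu\bv^*$ have rank at most two, and $\|S(\bu\bv^*)\|^2=\|SX'\|^2+\|SX''\|^2$. The set $M$ of real matrices of unit norm and rank at most two has $\mathrm w(M)\le2\sqrt{2r}$. So \eqref{gordon} gives
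\[
\|S(\bu\bv^*)\|^2=n\big(1+O_P(\sqrt{r/L})\big)
\]
uniformly in $\bu,\bv$. Averaging gives the same estimate for $\|\cD\|^2/r^2$. This proves the claims about isotropy and the energy fractions.

Let $\|\cdot\|_{S_p}$ be the Schatten $p$-norm. The unit ball $M$ of $\|\cdot\|_{S_{3/2}}$ lies in the Frobenius unit ball, and $\mathrm w(M)\le r^{1/3}\cdot2\sqrt r$. By duality and \eqref{chevet},
\[
\max_{\|\by\|=1}\|\cA(\by)\|_{S_3}\le\sqrt{m_1}+2r^{5/6}+O_P(1),
\]
and similarly for $\cB$ and $\cC$. Put $\Lambda=m_1m_2n_3$. If $r^{5/3}=o(L)$, H\"older's inequality $|\tr(XYW)|\le\|X\|_{S_3}\|Y\|_{S_3}\|W\|_{S_3}$ gives $\|\cZ\|_\sigma\le(1+o_P(1))\sqrt\Lambda$. The law of large numbers gives $N(\bx^\circ)=(1+o_P(1))r^3\sqrt\Lambda$.

A nonnegative quadratic form in centered Gaussian variables has variance at most twice its squared mean. Given $\cB$ and $\cC$, the number $\|\cZ\|^2$ is a sum of $m_1$ independent copies of such a form, with mean $\sum_{s,s'}\|B_sC_{s'}\|^2$. Given $\cC$, the latter is a sum of $m_2$ independent copies of a form with mean $r\|\cC\|^2$. Chebyshev's inequality therefore yields $\|\cZ\|^2=(1+o_P(1))r^3\Lambda$. Thus $\Gamma\le1+o_P(1)$, and $\Gamma\ge1$ by Lemma~\ref{lem:dual}.\qed

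\section{Balancing the factors for Lemma~\ref{lem:balance}}\label{appB}

By homogeneity, assume that the three factors have norm $r$. Isotropy implies that, for every real $Y\succeq0$,
\begin{equation}\label{sand}
(1-\delta)(\tr Y)I\preceq\sum_sA_sYA_s^\top\preceq(1+\delta)(\tr Y)I.
\end{equation}
The same holds for the transposed slices and for the other factors. For positive definite $X,Y,W$, the slices
\[
X^{1/2}A_sY^{-1/2},\qquad Y^{1/2}B_sW^{-1/2},\qquad W^{1/2}C_sX^{-1/2}
\]
represent $\cZ$. By \eqref{sand}, their penalty is at least
\[
(1-\delta)\big(\tr X\tr Y^{-1}+\tr Y\tr W^{-1}+\tr W\tr X^{-1}\big).
\]
The penalty is invariant under a common scaling of $X,Y,W$, so we may fix $\tr X=1$. Recall that $\tr K\tr K^{-1}\ge1$ for $K\succ0$. On a sublevel set, we can therefore bound in turn $\tr Y^{-1}$, $\tr W^{-1}$ and $\tr X^{-1}$, and also $\tr W$ and $\tr Y$. Hence a minimizer exists.

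At a minimizer, stationarity in $X$ reads
\[
X\Big(\sum_sA_sY^{-1}A_s^\top\Big)X=\sum_sC_s^\top WC_s.
\]
This is the first condition of \eqref{bal} for the new slices. Stationarity in $Y$ and $W$ gives the other two. Evaluate both sides at a unit eigenvector of $X$ and use \eqref{sand}. Every squared eigenvalue of $X$ is then within a factor $\chi$ of $\tr W/\tr Y^{-1}$. So $X$ has condition number at most $\chi$, and the same is true of $Y$ and $W$.

The new unfolding of $\cA^{(i)}$ maps $\bu\bv^*$ to $S_{\cA^{(i)}}\big((X^{1/2}\bu)(Y^{-1/2}\bv)^*\big)$. The squared norm of this vector is
\[
a_i\,\|X^{1/2}\bu\|^2\,\|Y^{-1/2}\bv\|^2
\]
times a number in $[1-\delta,1+\delta]$. Its maximum over $\bu,\bv$ is thus at most $\chi^3$ times its minimum, which proves the isotropy claim. The ratio of its values for $i=1$ and $i=2$ is within a factor $\chi$ of $a_1/a_2$ at every point, and hence also after averaging. The other two factors are treated in the same way.\qed

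\begin{thebibliography}{99}
\bibitem{AMN} A. Acuaviva, V. Makam, H. Nieuwboer, D. P\'erez-Garc\'ia, F. Sittner, M. Walter and F. Witteveen, The minimal canonical form of a tensor network, \emph{Proc. FOCS}, 2023.
\bibitem{AS} G. Aubrun and S. J. Szarek, \emph{Alice and Bob Meet Banach}, American Mathematical Society, 2017.
\bibitem{BMG} J. A. Bazerque, G. Mateos and G. B. Giannakis, Rank regularization and Bayesian inference for tensor completion and extrapolation, \emph{IEEE Trans. Signal Process.}, 61 (2013).
\bibitem{BM} S. Burer and R. D. C. Monteiro, A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization, \emph{Math. Program.}, 95 (2003).
\bibitem{CCZ} T. Cai, T. T. Cai and A. Zhang, Structured matrix completion with applications to genomic data integration, \emph{J. Amer. Statist. Assoc.}, 111 (2016).
\bibitem{CC} X. Cui and J. Chang, Hyperspectral super-resolution via low rank tensor triple decomposition, arXiv:2306.10489, 2023.
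\bibitem{DFHWZ} M. Ding, X. Fu, T.-Z. Huang, J. Wang and X.-L. Zhao, Hyperspectral super-resolution via interpretable block-term tensor modeling, \emph{IEEE J. Sel. Top. Signal Process.}, 15 (2021).
\bibitem{G} Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, Springer, 1988.
\bibitem{GB} L. Gurvits and H. Barnum, Largest separable balls around the maximally mixed bipartite quantum state, \emph{Phys. Rev. A}, 66 (2002).
\bibitem{HCYLZ} W. He, Y. Chen, N. Yokoya, C. Li and Q. Zhao, Hyperspectral super-resolution via coupled tensor ring factorization, arXiv:2001.01547, 2020.
\bibitem{KFSM} C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos and W.-K. Ma, Hyperspectral super-resolution: A coupled tensor factorization approach, \emph{IEEE Trans. Signal Process.}, 66 (2018).
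\bibitem{PUCB} C. Pr\'evost, K. Usevich, P. Comon and D. Brie, Hyperspectral super-resolution with coupled Tucker approximation: Recoverability and SVD-based algorithms, \emph{IEEE Trans. Signal Process.}, 68 (2020).
\bibitem{QCBZ} L. Qi, Y. Chen, M. Bakshi and X. Zhang, Triple decomposition and tensor recovery of third order tensors, \emph{SIAM J. Matrix Anal. Appl.}, 42 (2021).
\bibitem{RFP} B. Recht, M. Fazel and P. A. Parrilo, Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization, \emph{SIAM Rev.}, 52 (2010).
\bibitem{SS} R. Salakhutdinov and N. Srebro, Collaborative filtering in a non-uniform world: Learning with the weighted trace norm, \emph{Proc. NIPS}, 2010.
\bibitem{V} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{Z} R. Y. Zhang, Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO, arXiv:2608.29018, 2026.
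\end{thebibliography}
\end{document}
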